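# A Short Proof of Consistency for Very Large Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanier, Large and Quah estimate a logit model of demand for bundles by comparing each purchased bundle with a simulated set of alternatives. We give a short, self-contained proof of their strong consistency theorem under their assumptions. These are i.i.d. data, a correctly specified model with a full-rank attribute matrix, sufficient price variation, small and distinguishing signal functions, and certain finite moments. The proof includes the eventual existence of the estimator.

One application of Jensen's inequality bounds the sample log likelihood, over the whole parameter space, in terms of one sample mean vector and one sample mean matrix. Consistency follows from the ordinary strong law for these two means. No uniform law of large numbers or convergence theorem for concave functions is needed.

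**JEL classification:** C13, C25, D12

**Keywords:** discrete choice, sampled alternatives, negative sampling, strong consistency

## 1 Introduction

We give a new proof of the main theorem of Lanier, Large and Quah (2022), henceforth LLQ. In their model a consumer chooses among infinitely many bundles of goods, and the likelihood is intractable. LLQ therefore place each observed bundle in a finite random set, the *signal*, and maximize the likelihood conditional on that set. Their Theorem 1 says that, under five assumptions restated in Section 5, this procedure recovers the identified parameters almost surely.

The difficulty in such a theorem is that infinitely many false parameter values must be ruled out at once. LLQ first show that the sample criterion converges at each parameter value. They make the convergence locally uniform using a theorem of convex analysis, separate the maximum of the limit from its other values, and use concavity to pass from a ball to the whole space. Their argument draws on ten lemmas.

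A small example suggests a more direct route. Suppose a signal contains two bundles that are equally likely under the true parameters. Suppose a rival parameter value raises the utility of one bundle by $t$ and lowers that of the other by $t$. The log likelihood of the observation then changes by exactly

$$\pm t-\ln\cosh t,$$

with the sign depending on which bundle was bought. The first term is linear noise with mean zero. The second is a penalty, quadratic for small $t$ and linear for large $t$.

The same structure holds, as an inequality, for every finite signal. To see it, one draws two bundles from the signal instead of one. If $u$ is the error in the identified parameters, the result is

$$\mathcal L_N(\theta)-\mathcal L_N(\theta^*)\;\le\; u's_N-\frac{u'W_Nu}{1+|u|}\qquad\text{for every }\theta, \tag{1}$$

where $s_N$ and $W_N$ are sample means that *do not depend on* $\theta$. Under LLQ's assumptions, $s_N$ tends to zero and $W_N$ tends to a positive definite matrix. So any parameter value that fits as well as the truth must eventually have small $u$.

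Section 2 discusses earlier work. Section 3 sets out the model, Section 4 treats identification, and Section 5 states the theorem. All proofs are in the Appendix. Beyond elementary calculus and linear algebra, they use only Jensen's inequality, the strong law of large numbers, and Weyl's eigenvalue inequality.

## 2 Literature

### 2.1 Logit estimation on sampled alternatives

The model, estimator and theorem are LLQ's. Our numbering and comparisons refer to their March 2022 version; we have not examined the proofs in later versions. Three supporting steps follow their ideas and are proved again here. Our Proposition 1 condenses their Lemmas 11 and 12. Our Proposition 2 is essentially their Proposition 5. Our existence step uses the compactness argument of their Lemma 14.

The symmetry required of a signal function is the uniform conditioning property of McFadden (1978), who showed that a logit model can be estimated consistently on a sample of alternatives. Ma and Collins (2018) prove strong consistency for a related negative-sampling estimator, with finite input and label sets and a compact parameter space.

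### 2.2 Consistency for concave criteria

The shortest earlier argument we know for results of this kind is the convexity argument of Andersen and Gill (1982), Hjort and Pollard (1993), and Newey and McFadden (1994, Theorem 2.7). LLQ follow it. Its central step is that pointwise convergence of concave functions is locally uniform (Rockafellar, 1970, Theorem 10.8). Inequality (1) replaces that step, together with the information inequality, the concavity of the likelihood, and the separation and extension arguments.

Comparing the score with the curvature of the likelihood is also a classical idea; see Fahrmeir and Kaufmann (1985). The closest antecedent of (1) is Proposition 1 of Bach (2010), a global bound of the same quadratic-to-linear shape. Ostrovskii and Bach (2018) use such bounds to localize estimators, and Amani and Thrampoulidis (2021) use a multinomial counterpart. Those bounds come from controlling a third derivative by a second and integrating the resulting differential inequality.

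We obtain our bound by symmetrization, without differentiating the likelihood. Symmetrization and the $\ln\cosh$ form of the binary logit are both standard. Our contribution is to combine them in Lemma 1 and so shorten the proof.

## 3 The model

There are $L$ goods and $K\le L$ latent attributes. A bundle is $q\in\mathbb N_0^L$ and a price vector is $p\in\mathbb R^L_{++}$. The parameter space $\Theta$ consists of the lists $\theta=[A,b,d_1,d_2,d_3]$ in which $A$ is a $K\times L$ matrix with non-negative first row, $b\in\mathbb R^K$, $d_1>0$, and $d_2,d_3\ge0$. With $e_1$ the first unit vector of $\mathbb R^K$, utility is

$$U(q,p;\theta)=b'Aq-q'A'Aq-d_1\,p'q-d_2(p'q)^2-2d_3(e_1'Aq)(p'q).$$

For non-empty $Q\subseteq\mathbb N_0^L$ and $q\in Q$, let

$$f(q\mid Q,p;\theta)=\frac{\exp U(q,p;\theta)}{\sum_{\tilde q\in Q}\exp U(\tilde q,p;\theta)}. \tag{2}$$

Since $U\le |b|^2/4-d_1p'q$, the denominator is bounded by a constant times a product of convergent geometric series. Thus (2) is well defined and strictly positive. Demand is $f(q\mid p;\theta)=f(q\mid\mathbb N_0^L,p;\theta)$.

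The object to be estimated is

$$\psi(\theta)=[\,A'A,\ A'b,\ d_1,\ d_2,\ d_3A'e_1\,].$$

It lies in the vector space $\Gamma$ of lists $[G,g,\alpha,\beta,h]$ with $G$ a symmetric $L\times L$ matrix, $g,h\in\mathbb R^L$, and $\alpha,\beta\in\mathbb R$. We give $\Gamma$ the entrywise inner product and treat its elements as column vectors in an orthonormal basis. Throughout, $|\cdot|$ is the Euclidean norm, which for matrices is the Frobenius norm.

Utility is linear in $\psi(\theta)$:

$$U(q,p;\theta)=\psi(\theta)'x(q,p),\qquad x(q,p)=[\,-qq',\ q,\ -p'q,\ -(p'q)^2,\ -2(p'q)q\,]. \tag{3}$$

## 4 Identification

**Definition 1.** A function on $\mathbb N_0^L$ is *grounded quadratic* if it has the form $q\mapsto v'q+q'Bq$ with $B$ symmetric. A collection $\mathcal Q$ of subsets of $\mathbb N_0^L$ is *distinguishing* if the zero function is the only grounded quadratic that is constant on each $Q\in\mathcal Q$.

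**Proposition 1.** *Let $\mathcal Q$ be distinguishing, let $\mathcal P\subseteq\mathbb R^L_{++}$ be open and non-empty, and let $u\in\Gamma$. If $q\mapsto u'x(q,p)$ is constant on $Q$ for each $Q\in\mathcal Q$ and each $p\in\mathcal P$, then $u=0$.*

## 5 Estimation

### 5.1 Signal functions

**Definition 2.** A *signal function* $S$ assigns to each bundle $q$ a random set $S(q)\subseteq\mathbb N_0^L$ such that:

1. $q\in S(q)$ always;
2. $P(S(q)=Q)=P(S(\tilde q)=Q)$ whenever $q,\tilde q\in Q$;
3. the distribution of $S(q)$ is concentrated on countably many sets.

The *support* of $S$ is the countable collection of sets $Q$ with $P(S(q)=Q)>0$ for some $q$. We call $S$ *distinguishing* if its support is. We call $S$ *small* if the sets in its support are of bounded size and the bundles $q$ for which $S(q)$ has more than one possible value form a bounded set.

### 5.2 Consistent estimation

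Fix $I\in\mathbb N$. Observation $n$ is $\mathcal O_n=[c_n,\rho_n,\mathcal S_{n,1},\dots,\mathcal S_{n,I}]$, where $c_n$ is the purchased bundle and $\rho_n$ is the price vector. The signal $\mathcal S_{n,i}=S_{n,i}(c_n)$ is simulated from a signal function $S_{n,i}$. That is, given $c_n=q$, it has the distribution of $S_{n,i}(q)$. The following are LLQ's assumptions.

**Assumption 1.** The $\mathcal O_n$ are i.i.d. Given $c_n$, the variables $\rho_n,\mathcal S_{n,1},\dots,\mathcal S_{n,I}$ are independent.

**Assumption 2.** For some non-empty open $\mathcal P\subseteq\mathbb R^L_{++}$, every non-empty open subset of $\mathcal P$ contains $\rho_n$ with positive probability.

**Assumption 3.** Every $S_{n,i}$ is small and distinguishing.

**Assumption 4.** For some $\theta^*=[A^*,b^*,d_1^*,d_2^*,d_3^*]\in\Theta$ with $A^*$ of rank $K$, we have $P(c_n=q\mid\rho_n)=f(q\mid\rho_n;\theta^*)$ for all $q$.

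**Assumption 5.** The variables $c_nc_n'$, $\rho_n\rho_n'$, $|c_n|^2\rho_n$ and $|c_n|^2|\rho_n|^2$ are integrable.

Conditioning on a signal preserves the logit form.

**Proposition 2.** *Under Assumptions 1 and 4, let $Q$ be in the support of $S_{n,i}$. Then, almost surely, $P(\mathcal S_{n,i}=Q\mid\rho_n)>0$ and*

$$P(c_n=q\mid\mathcal S_{n,i}=Q,\rho_n)=f(q\mid Q,\rho_n;\theta^*)\qquad\text{for all }q\in Q.$$

The estimator maximizes

$$\mathcal L_N(\theta)=\frac1{NI}\sum_{n=1}^N\sum_{i=1}^I\ln f(c_n\mid\mathcal S_{n,i},\rho_n;\theta)$$

over $\Theta$.

**Theorem 1 (LLQ).** *Under Assumptions 1–5, the following holds with probability one. The function $\mathcal L_N$ attains its maximum on $\Theta$ for all large $N$, and for every choice of maximizers $\hat\theta_N$,*

$$\psi(\hat\theta_N)\to\psi(\theta^*).$$

The proof uses less than is assumed. From smallness it needs only that signals are finite. From Assumption 5 it needs only $E[|c_n|^2(1+|\rho_n|^2)]<\infty$. The rank condition is used only to show that a maximizer exists.

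## 6 Conclusion

LLQ's theorem follows from one inequality that holds in every sample and at every parameter value. The randomness in that inequality is confined to two sample means, so no function of the parameters has to be shown to converge. The argument also yields an explicit bound on the estimation error, (7) below, in terms of those two means.

## 7 Appendix

### 7.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Write $u=[G,g,\alpha,\beta,h]$, so that

$$u'x(q,p)=(g'q-q'Gq)-(\alpha+2h'q)\,(p'q)-\beta\,(p'q)^2 .$$

For each $p\in\mathcal P$ this is a grounded quadratic in $q$. Since $\mathcal Q$ is distinguishing, it vanishes for all $q$.

Fix $q\ne0$. As $p$ varies over $\mathcal P$, the number $p'q$ covers an interval. Hence $\beta=0$, $\alpha+2h'q=0$ and $g'q=q'Gq$. Comparing these equations at $q$ and $2q$ gives $\alpha=h'q=g'q=q'Gq=0$. Taking for $q$ the unit vectors and their pairwise sums gives $u=0$. ∎

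*Proof of Proposition 2.* Drop the subscripts. By Definition 2, $P(S(q)=Q)$ is zero for $q\notin Q$ and has a common value $\kappa>0$ for $q\in Q$. By Assumptions 1 and 4,

$$P(c=q,\ \mathcal S=Q\mid\rho)=\kappa\,f(q\mid\rho;\theta^*)\,\mathbf 1\{q\in Q\}.$$

Summing over $q$ gives the first claim, and dividing by the sum gives the second. ∎

### 7.2 Proof of Theorem 1

The proof rests on the following sharpening of Jensen's inequality, proved in Section 7.3.

**Lemma 1.** *Let $X$ be a random vector with finitely many values, let $\tilde X$ be an independent copy, and put*

$$Z=\frac{X-\tilde X}{2},\qquad W=E\left[\frac{ZZ'}{2+2|Z|}\right].$$

*Then, for every vector $u$,*

$$\ln E\,e^{u'X}\ \ge\ u'EX+\frac{u'Wu}{1+|u|}. \tag{4}$$

Note that $W$ is positive semidefinite and that $|W|\le E|Z|\le E|X|$. Also, $u'Wu=0$ only if $u'X$ is almost surely constant.

We also use Weyl's inequality: the $k$th largest eigenvalues of two symmetric matrices $G,\tilde G$ of the same size differ by at most $|G-\tilde G|$ (Horn and Johnson, 2013, Section 4.3).

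*Proof of Theorem 1.*

**Step 1: the global bound.** Fix the data. For each $(n,i)$, apply Lemma 1 to $X=x(q,\rho_n)$, with $q$ drawn from $f(\cdot\mid\mathcal S_{n,i},\rho_n;\theta^*)$. Let $m_{n,i}$ be the mean of $X$ and $W_{n,i}$ the matrix in the lemma. Define

$$s_N=\frac1{NI}\sum_{n,i}\big(x(c_n,\rho_n)-m_{n,i}\big),\qquad W_N=\frac1{NI}\sum_{n,i}W_{n,i}.$$

Let $\theta\in\Theta$ and $u=\psi(\theta)-\psi(\theta^*)$. By (2) and (3),

$$\ln\frac{f(c_n\mid\mathcal S_{n,i},\rho_n;\theta)}{f(c_n\mid\mathcal S_{n,i},\rho_n;\theta^*)}
=u'x(c_n,\rho_n)-\ln\sum_{q\in\mathcal S_{n,i}}f(q\mid\mathcal S_{n,i},\rho_n;\theta^*)\,e^{u'x(q,\rho_n)} .$$

Applying (4) to the last term and averaging over $(n,i)$ gives (1).

**Step 2: two strong laws.** Integer vectors satisfy $|q|\le|q|^2$, so (3) gives $|x(q,p)|\le4|q|^2(1+|p|^2)$. By Assumption 5, $x(c_n,\rho_n)$ is integrable. By Proposition 2,

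$$m_{n,i}=E\big[x(c_n,\rho_n)\mid\mathcal S_{n,i},\rho_n\big],\qquad |W_{n,i}|\le E\big[\,|x(c_n,\rho_n)|\ \big|\ \mathcal S_{n,i},\rho_n\big].$$

So the terms of $s_N$ are integrable with mean zero, and the terms of $W_N$ are integrable. Their averages over $i$ are i.i.d. in $n$. By the strong law, almost surely,

$$s_N\to0,\qquad W_N\to W_\infty=\frac1I\sum_{i=1}^I E\,W_{1,i}. \tag{5}$$

**Step 3: $W_\infty$ is positive definite.** Suppose $u'W_\infty u=0$. Then $u'W_{1,1}u=0$ almost surely. Every bundle in a signal has positive weight in (2), so $u'x(\cdot,\rho_1)$ is almost surely constant on $\mathcal S_{1,1}$.

Fix $Q$ in the support of $S_{1,1}$. Let $V$ be the open set of prices $p\in\mathcal P$ at which $u'x(\cdot,p)$ is not constant on $Q$. Then

$$0=P(\rho_1\in V,\ \mathcal S_{1,1}=Q)=E\big[\mathbf 1\{\rho_1\in V\}\,P(\mathcal S_{1,1}=Q\mid\rho_1)\big]. \tag{6}$$

By Proposition 2 this forces $P(\rho_1\in V)=0$, and so $V$ is empty by Assumption 2. As this holds for every $Q$ in the support, Proposition 1 gives $u=0$.

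**Step 4: convergence.** From now on fix an outcome at which (5) holds. The smallest eigenvalue $\lambda_N$ of $W_N$ has a positive limit, so $\lambda_N>|s_N|$ for large $N$.

If $\mathcal L_N(\theta)\ge\mathcal L_N(\theta^*)$, then (1) gives $\lambda_N|u|^2\le|s_N|\,|u|\,(1+|u|)$. For large $N$, therefore,

$$\mathcal L_N(\theta)\ge\mathcal L_N(\theta^*)\quad\Longrightarrow\quad|\psi(\theta)-\psi(\theta^*)|\le\frac{|s_N|}{\lambda_N-|s_N|}. \tag{7}$$

The bound tends to zero, and it applies to every maximizer.

**Step 5: existence.** Let $\sigma>0$ be the $K$th largest eigenvalue of $A^{*\prime}A^*$. Put $\delta=\tfrac12\min(\sigma,d_1^*)$ and

$$C=\{\theta\in\Theta:\ |\psi(\theta)-\psi(\theta^*)|\le\delta\}.$$

The only strict inequality defining $\Theta$ is $d_1>0$, and the bound defining $C$ forces $d_1\ge\delta$. So $C$ is closed in the ambient Euclidean space.

On $C$, the quantities $d_1$, $d_2$, $|A|^2=\operatorname{tr}A'A$, $A'b$ and $A'(d_3e_1)$ are bounded. By Weyl's inequality, the $K$th largest eigenvalue of $A'A$ is at least $\delta$. This is also the smallest eigenvalue of $AA'$, so $|A'v|^2\ge\delta|v|^2$ for all $v\in\mathbb R^K$. Taking $v=b$ and $v=d_3e_1$ bounds $b$ and $d_3$. Hence $C$ is compact.

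The continuous function $\mathcal L_N$ thus has a maximizer on $C$, and $\theta^*\in C$. For large $N$, (7) shows that $\mathcal L_N(\theta)<\mathcal L_N(\theta^*)$ at every $\theta\in\Theta\setminus C$. So the maximizer on $C$ is a maximizer on $\Theta$. ∎

### 7.3 Proof of Lemma 1

Since $X$ and $\tilde X$ have the same distribution,

$$E\,e^{u'X}=E\left[\frac{e^{u'X}+e^{u'\tilde X}}2\right]=E\Big[e^{u'(X+\tilde X)/2}\cosh(u'Z)\Big].$$

Jensen's inequality for the logarithm gives

$$\ln E\,e^{u'X}\ \ge\ u'EX+E\ln\cosh(u'Z). \tag{8}$$

For $0\le s\le|t|$, the inequality $e^{2s}\ge1+2s$ gives

$$\tanh s=1-\frac{2}{1+e^{2s}}\ \ge\ \frac{s}{1+s}\ \ge\ \frac{s}{1+|t|}.$$

Integrating over $[0,|t|]$ gives $\ln\cosh t\ge t^2/(2+2|t|)$. Put $t=u'Z$ and use $1+|u'Z|\le(1+|u|)(1+|Z|)$ to get

$$\ln\cosh(u'Z)\ \ge\ \frac1{1+|u|}\cdot\frac{(u'Z)^2}{2+2|Z|}.$$

Taking expectations and substituting in (8) gives (4). ∎
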